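# On Maximum Likelihood Estimation in Log-Linear Models under Arbitrary Linear Sampling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation in log-linear models under conditional Poisson sampling, without assuming that the sampling constraints define an integral polyhedron. Under Poisson and product-multinomial sampling, the extended Maximum Likelihood Estimate (MLE) of the cell mean vector is the point of a toric variety having the observed sufficient statistics. We prove that under every other scheme it lies within an explicit distance of that point. The bound does not depend on the table or on the sampling totals, and it is optimal up to an absolute constant. We also show that the mean value parametrization of the extended family is Lipschitz, uniformly in the totals. Finally, we show that the MLE fails to exist with probability at most $5k\exp\{-1/(6\lambda)\}$, where $k$ is the number of estimable parameters and $\lambda$ is the largest Cramér–Rao bound for an elementary log odds ratio. This bound too is optimal up to the numerical constants.

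## 1 Introduction

A contingency table is often analyzed with some of its linear functions held fixed, either because the design fixed them or because conditioning removes nuisance parameters. Matched case-control studies and stratified tables with given margins are common instances. Haberman (1974) called such designs conditional Poisson schemes. Their cell counts are dependent, and their likelihoods and moments rarely have closed forms.

Rinaldo (2006) developed a geometric theory of maximum likelihood estimation for these schemes, with three principal conclusions.

- The MLE exists when the sufficient statistic is in the relative interior of the marginal cone (Theorem 3.5 and Corollary 3.10 of that paper).
- The model extends to a family, continuously parametrized by a polyhedron, in which the MLE always exists (Theorems 4.9, 4.10 and 4.12).
- Under Poisson and product-multinomial sampling, the fitted cell mean vector is the unique non-negative point of a toric variety with the observed sufficient statistics (Theorems 3.7 and 5.8, which extend Birch, 1963).

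For general schemes, each conclusion leaves a question open.

The cone criterion needs the constraints to define an integral polyhedron. Fienberg and Rinaldo (2012, Theorem 3) make this assumption explicit and note that, without it, checking existence can be computationally infeasible. Precise results on the probability of existence are available for independent observations with random designs (Candès and Sur, 2020; Chardon et al., 2024; Lerasle and Roche, 2026), but they do not cover counts tied together by general constraints.

Continuity gives no rate. For maximum entropy distributions on finite sets, Straszak and Vishnoi (2019) obtain a modulus of continuity of order $\sqrt\epsilon$, up to logarithms, and ask whether it can be made linear.

The toric description fails for general schemes, as Rinaldo (2006) points out. The closest substitutes known to us are asymptotic. They go back to Cornfield (1956) for $2\times2$ tables. Takayama et al. (2018, Section 6) treat general constraints, with the totals tending to infinity along a ray interior to their cone.

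In this article we address all three questions by non-asymptotic inequalities that hold for every model and every scheme. Theorem 3.2 bounds the probability that the MLE does not exist in terms of the Fisher information. Theorem 4.1 replaces continuity by a Lipschitz bound that is free of the sampling totals. Our main result, Theorem 5.1, shows that the toric description holds under every scheme up to an additive error, which stays bounded however large or unbalanced the counts are and wherever the zeros lie.

Section 2 sets up the model and describes its Fisher information. Sections 3, 4 and 5 treat existence, regularity and the toric description, with examples showing sharpness. Section 6 discusses limitations, and the proofs are collected in the Appendix.

We use the following notation. The set of cells is $\mathcal I$, with $I=|\mathcal I|$, and $(x,y)$ is the standard inner product on $\mathbb R^{\mathcal I}$. The vectors $x^+$, $x^-$ and $|x|$ are formed coordinatewise. We put $x!=\prod_i x_i!$ and $x^u=\prod_i x_i^{u_i}$, with $0^0=1$. We write $x\sqsubseteq y$ if $x_iy_i\ge0$ and $|x_i|\le|y_i|$ for all $i$. For probability distributions, $\|P-Q\|_{\rm tv}=\sum_x|P(x)-Q(x)|$.

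## 2 Sampling Schemes, Moves and Fisher Information

Let $A$ be an integer design matrix whose rows span the log-linear subspace $\mathcal M\subseteq\mathbb R^{\mathcal I}$, of dimension $d\ge1$. Integrality of $A$ is used only in Section 5. Let $V$ be an integer matrix whose rows span a subspace $\mathcal N\subseteq\mathcal M$, with $\mathcal N\neq\mathbb R^{\mathcal I}$. Given a vector $c$ of sampling totals, the sample space is
$$S=\{x\in\mathbb N^{\mathcal I}:Vx=c\}.$$
We assume only that $S$ is not empty. Poisson sampling is the case $V=0$.

For $\mu\in\mathbb R^{\mathcal I}$, let $P_\mu$ be the distribution on $S$ with
$$P_\mu(x)\propto e^{(\mu,x)}/x!.$$
The model is $\{P_\mu:\mu\in\mu_0+\mathcal M\}$, where $\mu_0$ is a known offset, usually $0$. For a table $n$ with law $P_\mu$, we write $\bar m=\mathbb E_\mu n$ and $\sigma_\mu^2(h)=\operatorname{Var}_\mu (h,n)$.

**Definition 2.1.** A *move* is a $\sqsubseteq$-minimal non-zero integer vector in $\ker V$. We denote the set of moves by $\mathcal G$, and the set of moves that are differences of two tables in $S$ by $\mathcal G_S$. We put
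$$\gamma=\max_{g\in\mathcal G}\|g\|_\infty,\qquad \|h\|_S=\max_{g\in\mathcal G_S}|(h,g)|.$$
Here and below, a maximum over the empty set is $0$.

The set $\mathcal G$ is the Graver basis of $V$. It is finite, and every integer vector $v\in\ker V$ is a sum of moves $g\sqsubseteq v$ (Graver, 1975; Sturmfels, 1996). Neither $\mathcal G$ nor $\gamma$ depends on $c$. We have $\gamma=1$ whenever $V$ is totally unimodular, for instance when both margins of a two-way table are fixed, possibly within strata.

Our tool is a representation of two independent tables. It is modelled on the exchange of alternating cycles between two perfect matchings (Jerrum and Sinclair, 1989) and on its abstraction by McQuillan (2013), with moves in the role of cycles.

**Lemma 2.2.** *Let $\mu\in\mathbb R^{\mathcal I}$. Two independent tables $n,n'$ with law $P_\mu$ can be realized as*
$$n=y+\sum_{j=1}^J g_j^+,\qquad n'=y+\sum_{j=1}^J g_j^-,\tag{1}$$
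*where $y\in\mathbb N^{\mathcal I}$, $J\ge0$ and $g_1,\dots,g_J\in\mathcal G_S$ are random and have the following property. Given $y$, $J$ and the pairs $\{g_j,-g_j\}$, the signs of the $g_j$ are independent and uniform.*

For $g\in\mathcal G_S$, define the weight $w_g=\frac12\mathbb E\,|\{j:g_j=g\}|$. Sums involving these weights run over $\mathcal G_S$.

**Corollary 2.3.** *For all $\mu,h\in\mathbb R^{\mathcal I}$:*

**i.** $\operatorname{Cov}_\mu(n)=\sum_g w_g\,gg^\top$, *and* $\operatorname{Var}_\mu n_i\le\gamma\bar m_i$ *for every cell* $i$.

**ii.** $\mathbb E_\mu|(h,n-\bar m)|\le2\sum_g w_g|(h,g)|$.

**iii.** $\sup_{x\in S}(h,x-\bar m)\ge\sum_g w_g|(h,g)|$.

**iv.** *If* $\bar m_i>0$, *then* $P_\mu(n_i<\bar m_i/2)\le\min\{4\gamma/\bar m_i,\ e^{-\bar m_i/(8\gamma)}\}$.

The representation also limits how fast the Fisher information can change.

**Proposition 2.4.** *For all $\mu,h\in\mathbb R^{\mathcal I}$ and $s\in\mathbb R$,*
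$$e^{-2|s|\,\|h\|_S}\,\sigma_\mu^2(h)\le\sigma^2_{\mu+sh}(h)\le e^{2|s|\,\|h\|_S}\,\sigma_\mu^2(h).$$

This is the kind of self-concordance that Bach (2010) used for logistic regression. We derive it from a zero-free strip for the moment generating function. The idea of controlling cumulants through such a region appears in Michelen and Sahasrabudhe (2019).

## 3 Existence of the MLE

The convex support of the sufficient statistic $An$ is $\mathcal C_{\mathcal N}=\operatorname{conv}(AS)$. It is a polyhedron, because the convex hull of the integer points of a rational polyhedron is a polyhedron (Meyer, 1974). For a non-empty face $F$, put $S_F=\{x\in S:Ax\in F\}$. We say that $h\in\mathcal M$ *exposes* $F$ if $S_F$ is the set of maximizers of $(h,\cdot)$ on $S$. Every non-empty face is exposed by some $h$.

Let $\mathcal M_0$ consist of the $h\in\mathcal M$ for which $(h,\cdot)$ is constant on $S$. The number of estimable parameters is $k=\dim(\mathcal M/\mathcal M_0)$. The MLE exists if and only if $An\in\operatorname{ri}(\mathcal C_{\mathcal N})$ (Brown, 1986, Theorem 5.5). Equivalently (Haberman, 1974, Theorem 2.5),
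$$\text{the MLE does not exist}\iff n\text{ maximizes }(h,\cdot)\text{ on }S\text{ for some }h\in\mathcal M\setminus\mathcal M_0.\tag{2}$$

An elementary use of the Graver basis puts this condition in a finite form, which takes the place of the cone criterion for general schemes.

**Proposition 3.1.** *The MLE exists at $n$ if and only if the vectors $Ag$, with $g\in\mathcal G$ and $n+g\ge0$, satisfy a linear relation all of whose coefficients are positive. In particular, existence depends on $n$ only through the truncated counts $\min(n_i,\gamma)$.*

To find how likely the condition is to hold, suppose that $k\ge1$ and fix $\mu$ in the model. Each $g\in\mathcal G_S$ defines an identifiable log odds ratio $(g,\mu)$. Its Cramér–Rao bound, and the largest such bound, are
$$\lambda_g=\max\{(h,g)^2:h\in\mathcal M,\ \sigma_\mu(h)=1\},\qquad\lambda=\max_{g\in\mathcal G_S}\lambda_g.$$

**Theorem 3.2.** *For every log-linear model, every conditional Poisson scheme with $k\ge1$ and every $\mu\in\mu_0+\mathcal M$, the following hold.*

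**i.** $P_\mu(\text{the MLE does not exist})\le5k\exp\{-1/(6\lambda)\}$.

**ii.** *If $h$ exposes a proper face $F$, then* $P_\mu(An\in F)\le\exp\{-\sigma_\mu^2(h)/(4\|h\|_S^2)\}$.

Thus the MLE exists with high probability once the nominal standard errors $\sqrt{\lambda_g}$ are small compared with $1/\sqrt{\log(5k)}$. The numbers of cells, moves and facets do not appear in part **i**, and no cell mean has to be large.

### 3.1 Examples

**a)** *Failure of the cone criterion.* Take
$$V=\begin{pmatrix}1&1&1\\0&1&2\end{pmatrix},\qquad c=(4,3),$$
as in Takayama et al. (2018, Example 3), and the saturated model. Then $S=\{(1,3,0),(2,1,1)\}$. The table $(2,1,1)$ is interior to the marginal cone, yet the MLE does not exist there. The other table shows that the probability of nonexistence is $1$.

**b)** *Sharpness.* Take the saturated Poisson model on $k$ cells, each with mean $1/\lambda$. The moves are the signed unit vectors, and $\lambda_g=\lambda$ for all of them. The probability of nonexistence is $1-(1-e^{-1/\lambda})^k$. As $k\to\infty$, it tends to $1$ if $1/\lambda\le(1-\epsilon)\log k$. By Theorem 3.2 it tends to $0$, in every model and scheme, if $1/\lambda\ge(6+\epsilon)\log k$.

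**c)** *Matched case-control studies.* Each subject $a$ has a covariate $z_a\in\mathbb R^k$ and two cells, case and control, with total $1$. The number of cases in each stratum is fixed. A move exchanges the status of two subjects of one stratum. If the conditional Fisher information $\Sigma$ of the regression coefficients is non-singular, then
$$\lambda\le\max\,(z_a-z_b)^\top\Sigma^{-1}(z_a-z_b),$$
the maximum being over pairs of subjects in a common stratum. Theorem 3.2 therefore applies to conditional logistic regression with arbitrary covariates and strata of arbitrary sizes.

## 4 Extended Exponential Families and Lipschitz Continuity

The extended family consists of the distributions $P_\mu(\,\cdot\mid S_F)$, where $\mu\in\mu_0+\mathcal M$ and $F$ is a non-empty face of $\mathcal C_{\mathcal N}$. We use two standard facts, which follow from Theorem 3.6 of Brown (1986) applied to each face.

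- For every $\xi\in\mathcal C_{\mathcal N}$, exactly one member $Q_\xi$ of the extended family gives $An$ the mean $\xi$. It belongs to the face having $\xi$ in its relative interior.
- On $\operatorname{ri}(\mathcal C_{\mathcal N})$ we have $Q_\xi=P_{\mu(\xi)}$ for a smooth map $\xi\mapsto\mu(\xi)\in\mu_0+\mathcal M$.

Let $\bar m_\xi$ be the cell mean vector of $Q_\xi$. The likelihood of an observed table $n$ is maximized over the extended family by $Q_{An}$ (Rinaldo, 2006, Theorem 4.5; see also Csiszár and Matúš, 2008). Hence $\bar m_{An}$ is the extended MLE of the cell mean vector under the given scheme.

On the space $A(\ker V)$, define a norm by
$$\|\zeta\|_*=\max\Big\{\sum_{g\in\mathcal B}|\alpha_g|\ :\ \zeta=\sum_{g\in\mathcal B}\alpha_gAg,\ \ \mathcal B\subseteq\mathcal G,\ \ (Ag)_{g\in\mathcal B}\text{ linearly independent}\Big\}.$$
This is the largest of finitely many $\ell_1$ norms, one for each basis chosen among the vectors $Ag$. It depends only on $A$ and $V$.

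**Theorem 4.1.** *For all totals $c$, all offsets $\mu_0$, all $\xi,\xi'\in\mathcal C_{\mathcal N}$ and every norm $\|\cdot\|$ on $\mathbb R^{\mathcal I}$,*
$$\|Q_\xi-Q_{\xi'}\|_{\rm tv}\le2\|\xi-\xi'\|_*,\qquad\|\bar m_\xi-\bar m_{\xi'}\|\le\|\xi-\xi'\|_*\max_{g\in\mathcal G}\|g\|.$$

**Remarks.**

a) Both inequalities are equalities for a single Bernoulli trial.

b) Under Poisson sampling, the second inequality amounts to the uniform boundedness of weighted projections (Dikin, 1974; Stewart, 1989; Todd, 1990), and our proof uses the same mechanism. Applied directly to a finite sample space $S$, that result gives a Lipschitz constant depending on $S$. The point of Theorem 4.1 is that one constant serves for all totals and offsets, whether $S$ is finite or not.

## 5 The Extended MLE and Toric Varieties

Under Poisson sampling the convex support is the marginal cone $C_A=\operatorname{cone}(A)$, which contains $\mathcal C_{\mathcal N}$ for every scheme. For $\xi\in C_A$, let $m_\xi$ be the cell mean vector of the extended *Poisson* family. It satisfies $Am_\xi=\xi$. By Theorem 4.1 it is a limit of vectors $e^\mu$ with $\mu\in\mu_0+\mathcal M$, so it also solves
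$$m^{u^+}=e^{(\mu_0,u)}\,m^{u^-}\qquad\text{for all }u\in\ker A\cap\mathbb Z^{\mathcal I}.\tag{3}$$
For $\mu_0=0$, these are the equations of the toric variety of $A$, and $m_\xi$ is the intersection point described in Theorem 5.8 of Rinaldo (2006).

A *circuit* of $A$ is a non-zero integer vector in $\ker A$ with minimal support and relatively prime entries. It has at most $d+1$ non-zero entries. Let $\mathcal U$ be the finite set of circuits.

**Theorem 5.1.** *For every log-linear model, every conditional Poisson scheme, every $\xi\in\mathcal C_{\mathcal N}$ and every norm $\|\cdot\|$ on $\mathbb R^{\mathcal I}$,*
$$\|\bar m_\xi-m_\xi\|\le32\,\gamma\,\min\{I,\ (I-d)\log(2d+2)\}\,\max_{u\in\mathcal U}\|u\|.\tag{4}$$

With $\xi=An$, the theorem compares the exact conditional fit, whose likelihood may be intractable, with the ordinary Poisson fit. The right side involves neither $n$, nor $c$, nor $\mu_0$. It applies whether both, one or neither of the two MLEs exists. For example, if $A$ and $V$ are totally unimodular, the two fits never differ by more than $32I$ in any cell.

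The case $\mathcal M=\mathcal N$ with an arbitrary offset is also of interest. It bounds the distance between the mean of a generalized hypergeometric distribution and its approximation by iterative scaling. The asymptotic equivalence studied by Takayama et al. (2018) thus holds with a bounded error, uniformly over all totals and all odds ratios.

The theorem carries over to the natural parameters. Put
$$\kappa=\max_{u\in\mathcal U}\|u\|_\infty,\qquad D=32\gamma(\gamma+\kappa)I.$$

**Corollary 5.2.** *Suppose that an MLE $\hat\mu$ exists at $n$ under the given scheme, and let $\hat m=m_{An}$. Let $g$ be a move such that $\hat m_i\ge2D$ whenever $g_i\ne0$. Then*
$$\Big|(g,\hat\mu)-\sum_{i:\,g_i\neq0}g_i\log\hat m_i\Big|\le2D\sum_{i:\,g_i\ne0}\frac{|g_i|}{\hat m_i}.$$

So the conditional and unconditional estimates of a log odds ratio differ by the order of the reciprocal fitted counts involved in it. Nothing is required of the other cells.

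**Example 5.3** (The factor $\gamma I$ cannot be improved). Fix an integer $q\ge2$. Take a $2\times2$ table $(x_{ij})$ and a fifth cell $z$. Let $\mathcal M$ be spanned by the indicators of the rows, of the columns and of the fifth cell, and let $\mu_0=0$. The circuits are $\pm u$, with $u=(1,-1,-1,1,0)$. Impose
$$x_{11}+x_{12}-qz=1,\qquad x_{11}+x_{21}-qz=1,\qquad\textstyle\sum_{i,j}x_{ij}=q+2.$$

The integer vectors in $\ker V$ are $v(a,b)=(bq+a,-a,-a,a-bq,b)$, and up to sign we may take $b\ge0$. If $|a|>bq$, then $\operatorname{sign}(a)\,u\sqsubseteq v(a,b)$. If $|a|\le bq$, then $v(a,b)$ is a sum of $b$ vectors $v(a',1)\sqsubseteq v(a,b)$ with $|a'|\le q$. Since $v(q,1)$ is a move, $\gamma=2q$.

On $S$ we have $z\in\{0,1\}$, so $\mathcal C_{\mathcal N}$ is a segment. Let $\xi$ be its midpoint. Given either value of $z$, the count $x_{12}$ is hypergeometric with mean $(q+1)/(q+2)$. The corresponding entry of $m_\xi$ is $(q+2)/4$. Therefore
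$$\bar m_\xi-m_\xi=\frac{q^2}{4(q+2)}\,u,$$
and the coefficient is at least $q/8$. For $K$ independent copies of this model we have $I=5K$ and
$$\|\bar m_\xi-m_\xi\|_1\ge\frac{\gamma I}{80}\,\max_{u\in\mathcal U}\|u\|_1.$$
Hence (4) is sharp up to an absolute constant, jointly in $\gamma$ and $I$. ■

**Example 5.4** (An observed table in a standard design). Consider $2\times2$ strata with fixed margins and a common odds ratio $\psi$. Here $\gamma=1$ and every circuit has $\ell_1$ norm $8$. Take three strata with both margins $(1,1)$ and two with both margins $(1,2)$. Suppose that their upper left counts add up to $3$.

The conditional likelihood equation is
$$\frac{3\psi}{1+\psi}+\frac{2\psi}{2+\psi}=3,$$
so $\hat\psi=2$. The fitted strata are $(\frac23,\frac13,\frac13,\frac23)$ and $(\frac12,\frac12,\frac12,\frac32)$, with cross-product ratios $4$ and $3$. The conditional fit is therefore not on the toric variety. Repeating the five strata leaves both fits unchanged in each stratum, so their $\ell_1$ distance grows linearly in $I$. ■

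## 6 Conclusions

Under general sampling constraints, the marginal cone no longer decides whether the MLE exists, and the toric variety no longer contains the fitted values. We have shown that quantitative forms of the theory survive. The Fisher information controls existence, the extended MLE is Lipschitz in the sufficient statistics, and it stays at a bounded distance from the toric point.

The constants depend on the moves of the scheme, which can be complicated for multi-way margins. Example 5.3 shows that this dependence cannot be removed from (4). We do not claim that the norm in Theorem 4.1 is polynomially bounded in the dimension, as the question of Straszak and Vishnoi (2019) would require. Theorem 3.2 is sharp in the worst case, but for particular random designs the results cited in the Introduction are more precise.

## 7 Appendix

**Proof of Lemma 2.2.** Condition on $n+n'=s$, and assume $s\neq0$, the other case being trivial. Then $Vs=2c$, and the conditional probability that $n=x$ is proportional to $\prod_i\binom{s_i}{x_i}$ on $\{x:Vx=c\}$.

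Let $U$ be a set of tokens, $s_i$ of which carry the label $i$. For $B\subseteq U$ and $\varepsilon\in\{\pm1\}^B$, let $v(\varepsilon)\in\mathbb Z^{\mathcal I}$ have as $i$-th coordinate the sum of the signs of the tokens in $B$ with label $i$. Put
$$E(B)=\{\varepsilon\in\{\pm1\}^B:Vv(\varepsilon)=0\}.$$
If $\varepsilon$ is uniform on $E(U)$, then the two tables counting its positive and its negative tokens have the conditional law of $(n,n')$.

We claim that, if $B$ and $E(B)$ are non-empty, the uniform law on $E(B)$ is a mixture of uniform laws on products $E(B_1)\times\dots\times E(B_r)$, where the blocks $B_j$ partition $B$ and $|E(B_j)|=2$ for all $j$.

We use induction on $|B|$. The set $E(B)$ is closed under negation, and there is nothing to prove if $|E(B)|=2$. Suppose $|E(B)|>2$ and fix $\varepsilon\in E(B)$. Reversing the signs of $\varepsilon$ on a subset $T$ gives an element of $E(B)$ if and only if $\varepsilon\in E(T)\times E(B\setminus T)$. Exactly $|E(B)|$ subsets $T$ have this property, and two of them are $\emptyset$ and $B$. Each product $E(T)\times E(B\setminus T)$ lies in $E(B)$, so
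$$\sum_{\emptyset\ne T\subsetneq B}\mathbf 1_{E(T)\times E(B\setminus T)}=(|E(B)|-2)\,\mathbf 1_{E(B)}.$$
Thus the uniform law on $E(B)$ is a mixture of the uniform laws on the non-empty products in this sum. Applying the induction hypothesis to both factors proves the claim.

Now draw a partition of $U$ from this mixture, and then draw $\varepsilon$ uniformly from the corresponding product. Consider one block $B$. No non-empty proper subset $T$ of $B$ has $Vv(\varepsilon|_T)=0$, since reversing $T$ would give a third element of $E(B)$. There are two cases.

1. The block contains two tokens with the same label $i$ and opposite signs. Then it consists of these two tokens only, and it adds $1$ to both $n_i$ and $n'_i$. We let $y$ be the total contribution of such blocks.
2. Otherwise $g=v(\varepsilon|_B)$ is non-zero, and the block adds $g^+$ to $n$ and $g^-$ to $n'$. Every integer vector $g'\sqsubseteq g$ equals $v(\varepsilon|_T)$ for some $T\subseteq B$. Hence $g$ is a move.

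This gives (1). Given the partition, the blocks receive their two possible sign patterns independently and uniformly. Reversing the block of $g_j$ replaces $n$ by $n-g_j$, which is again in $S$. So $g_j\in\mathcal G_S$. ■

**Proof of Corollary 2.3.** By (1), $n-n'=\sum_jg_j$ and $\sum_j|g_j|\le n+n'$. The signs are independent and uniform, so
$$\operatorname{Cov}(n)=\tfrac12\mathbb E(n-n')(n-n')^\top=\tfrac12\mathbb E\sum_jg_jg_j^\top=\sum_gw_g\,gg^\top.$$
Also $\sum_gw_g|g|\le\bar m$, and therefore $\operatorname{Var}n_i\le\gamma\bar m_i$. This proves **i**.

Part **ii** follows from $\mathbb E|(h,n-\bar m)|\le\mathbb E|(h,n-n')|\le\mathbb E\sum_j|(h,g_j)|$.

For **iii**, note that for all signs $\varepsilon_j$ the table
$$y+\sum_j(\varepsilon_jg_j)^+=\tfrac12(n+n')+\tfrac12\sum_j\varepsilon_jg_j$$
lies in $S$. Choose the signs so that $\varepsilon_j(h,g_j)\ge0$, take the inner product with $h$, and take expectations.

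The first bound in **iv** is Chebyshev's inequality. For the second, let $f(s)=\log\mathbb E_\mu e^{sn_i}$. Part **i**, applied to the tilted laws, gives $f''\le\gamma f'$. Since $f'$ is non-decreasing, $f''\le\gamma\bar m_i$ on $(-\infty,0]$. Hence, for $s\ge0$,
$$P_\mu(n_i<\bar m_i/2)\le e^{f(-s)+s\bar m_i/2}\le e^{-s\bar m_i/2+\gamma\bar m_is^2/2}.$$
Take $s=1/(2\gamma)$. ■

**Proof of Proposition 2.4.** Let $a=\|h\|_S$. If $a=0$, all the variances vanish by Corollary 2.3, so assume $a>0$. The function $M(z)=\mathbb E_\mu e^{z(h,n)}$ is entire. For real $s$ and $r$, Lemma 2.2 at the parameter $\mu+sh$ gives
$$\frac{|M(s+\mathrm ir)|^2}{M(s)^2}=\mathbb E_{\mu+sh}\,e^{\mathrm ir(h,n-n')}=\mathbb E_{\mu+sh}\prod_j\cos\big(r(h,g_j)\big).$$
The right side is even in $r$, and it is positive and non-increasing for $0\le r<\pi/(2a)$. So $f=\log M$ is holomorphic on the strip $|\operatorname{Im}z|<\pi/(2a)$ and real on the real axis. On the upper half of the strip, $\operatorname{Im}f'=-\partial_r\operatorname{Re}f\ge0$.

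Fix a real $s$, and define on the unit disc
$$\Phi(z)=f'\Big(s+\frac1a\log\frac{1+z}{1-z}\Big)=\sum_{p\ge0}b_pz^p.$$
The coefficients are real, with $b_1=2f''(s)/a$ and $b_2=2f'''(s)/a^2$. Moreover $\operatorname{Im}\Phi\ge0$ on the upper half of the disc. We now use the classical argument for typically real functions (Rogosinski, 1932). For $0<\rho<1$ and $p\ge1$,
$$b_p\rho^p=\frac2\pi\int_0^\pi\operatorname{Im}\Phi(\rho e^{\mathrm i\theta})\sin p\theta\,d\theta.$$
Since $|\sin2\theta|\le2\sin\theta$ on $[0,\pi]$, letting $\rho\to1$ gives $|b_2|\le2b_1$. That is, $|f'''(s)|\le2af''(s)$. As $f''(s)=\sigma^2_{\mu+sh}(h)>0$, integrating $(\log f'')'$ completes the proof. ■

**Proof of Proposition 3.1.** For $x\in S$, the difference $x-n$ is a sum of moves $g\sqsubseteq x-n$, and each of them has $n+g\ge0$. Conversely, $n+g\in S$ for every move with $n+g\ge0$. So the vectors $Ag$ in the statement generate the cone spanned by $\mathcal C_{\mathcal N}-An$. This cone is a linear space exactly when $An\in\operatorname{ri}(\mathcal C_{\mathcal N})$. A finitely generated cone is a linear space exactly when its generators satisfy a relation with all coefficients positive. ■

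**Proof of Theorem 3.2.**

**i.** We first show that nonexistence forces a certain statistic to be large, and then bound the mean of that statistic.

The covariance
$$\langle h,h'\rangle=\operatorname{Cov}_\mu\big((h,n),(h',n)\big)=\sum_gw_g(h,g)(h',g)$$
is an inner product on $\mathcal M/\mathcal M_0$. Let $e_1,\dots,e_k\in\mathcal M$ represent an orthonormal basis. For $g\in\mathcal G_S$, the functional $(\cdot,g)$ vanishes on $\mathcal M_0$ and is represented by $h_g=\sum_p(e_p,g)e_p$. Consequently
$$\sigma_\mu^2(h_g)=\lambda_g,\qquad\|h_g\|_S\le\sqrt{\lambda\lambda_g}\le\lambda,\qquad\sum_gw_g\lambda_g=\sum_p\langle e_p,e_p\rangle=k.\tag{5}$$
Every $h\in\mathcal M$ equals $\sum_gw_g(h,g)h_g$ modulo $\mathcal M_0$. With $Y_g=(h_g,n-\bar m)$, it follows that
$$(h,n-\bar m)=\sum_gw_g(h,g)Y_g.\tag{6}$$
Define
$$Z_g=(|Y_g|-3/4)^+,\qquad R=\sum_gw_gZ_g^2.$$

Suppose that the MLE does not exist. Take $h$ as in (2), scaled so that $\sigma_\mu(h)=1$, and put $b=\sum_gw_g|(h,g)|$. Corollary 2.3 **iii**, equation (6) and the Cauchy–Schwarz inequality give
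$$b\le(h,n-\bar m)\le\tfrac34b+\sqrt R.$$
Also $1=\sum_gw_g(h,g)^2\le\sqrt\lambda\,b$. So nonexistence implies
$$R\ge1/(16\lambda).\tag{7}$$

Let $s=1/(2\lambda)$ and $\beta=(e-2)/4$. By Proposition 2.4 and (5), the second derivative of $r\mapsto\log\mathbb Ee^{rY_g}$ is at most $\lambda_ge^{2\lambda|r|}$. Integrating twice gives $\log\mathbb Ee^{\pm sY_g}\le\beta\lambda_g/\lambda^2$. Using $e^x-1\le xe^x$ and $\lambda_g\le\lambda$, we get
$$\mathbb E\cosh(sY_g)-1\le\frac{\beta\lambda_g}{\lambda^2}\,e^{\beta/\lambda}.$$
When $Z_g>0$ we have $|Y_g|=3/4+Z_g$, and so
$$\cosh(sY_g)-1\ge\cosh(3s/4)\,\big(\cosh(sZ_g)-1\big)\ge\tfrac14e^{3s/4}s^2Z_g^2.$$
These inequalities are trivial when $Z_g=0$. Since $3/8-\beta>1/6$, the last two displays yield $\mathbb EZ_g^2\le16\beta\lambda_ge^{-1/(6\lambda)}$. By (5), $\mathbb ER\le16\beta ke^{-1/(6\lambda)}$.

Markov's inequality, (7) and $256\beta<46$ now give
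$$P_\mu(\text{the MLE does not exist})\le46\,\lambda\,k\,e^{-1/(6\lambda)}.$$
This proves the claim if $\lambda\le5/46$. If $\lambda>5/46$, then $1/(6\lambda)<\log5$, and the claimed bound exceeds $1$.

**ii.** Let $v=\max_{x\in S}(h,x)$ and $f(s)=\log\mathbb E_\mu e^{s(h,n)}$. Since $f'\le v$, for $s\ge0$ we have
$$\log P_\mu(S_F)\le f(s)-sv\le f(s)-sf'(s)=-\int_0^srf''(r)\,dr.$$
By Proposition 2.4, $f''(r)\ge\sigma_\mu^2(h)e^{-2r\|h\|_S}$. Let $s\to\infty$. ■

**Proof of Theorem 4.1.** Suppose first that $\xi,\xi'\in\operatorname{ri}(\mathcal C_{\mathcal N})$, and put $\zeta=\xi'-\xi$. Consider the smooth path $\mu_s=\mu(\xi+s\zeta)$ for $0\le s\le1$. Fix $s$, and let $h=d\mu_s/ds\in\mathcal M$. With $\bar m$ and $w_g$ computed at $\mu_s$,
$$\frac{d}{ds}P_{\mu_s}(x)=P_{\mu_s}(x)\,(h,x-\bar m),\qquad\frac{d\bar m}{ds}=\operatorname{Cov}(n)\,h=\sum_gw_g(h,g)\,g.\tag{8}$$
Applying $A$ to the second identity gives $\zeta=\sum_gw_g(h,g)Ag$.

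Let $H=\{g\in\mathcal G:(h,g)>0\}$, and consider the polyhedron
$$\Big\{\alpha\in\mathbb R^H_{\ge0}:\sum_{g\in H}\alpha_gAg=\zeta\Big\}.$$
Replacing $g$ by $-g$ where necessary, we see that it contains a point with coordinate sum $\sum_gw_g|(h,g)|$. It is bounded: writing $h=A^\top\theta$, all its points satisfy $\sum_{g\in H}\alpha_g(h,g)=(\theta,\zeta)$. The coordinate sum is therefore maximized at a vertex, and at a vertex the vectors $Ag$ with $\alpha_g>0$ are linearly independent. Hence
$$\sum_gw_g|(h,g)|\le\|\zeta\|_*.$$
Both inequalities follow by integrating (8) over $s$, using Corollary 2.3 **ii** for the first.

Now let $\xi$ lie in the relative interior of a proper face $F$. Write $Q_\xi=P_\mu(\,\cdot\mid S_F)$, and let $h$ expose $F$. By dominated convergence, as $s\to\infty$ the laws $P_{\mu+sh}$ converge to $Q_\xi$ in total variation, and their means converge to $\bar m_\xi$. Their mean value parameters lie in $\operatorname{ri}(\mathcal C_{\mathcal N})$ and converge to $\xi$. So the two inequalities extend to all of $\mathcal C_{\mathcal N}$. ■

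The proof of Theorem 5.1 splits $\bar m_\xi-m_\xi$ into circuits, as in the proximity theorems of integer programming (Cook et al., 1986; Hochbaum and Shanthikumar, 1990). Those theorems concern an integer optimum, which can be compared directly with its neighbors. For a mean we need the following substitute.

**Lemma 7.1.** *Let $\mu\in\mu_0+\mathcal M$ and $\bar m=\mathbb E_\mu n$, and let $m\ge0$ satisfy (3). Let $u\ne0$ be an integer vector in $\ker A$, and let $t>0$ satisfy $tu\sqsubseteq\bar m-m$. Put*
$$T=\{i:u_i>0\},\qquad p=\sum_{i\in T}P_\mu(n_i<\bar m_i/2).$$
*If $p\le1/2$, then $t\le24\gamma$.*

*Proof.* Suppose that $t>24\gamma$. If $u_i<0$, then $m_i\ge\bar m_i+t|u_i|>0$. By (3), $m$ is then positive on the whole support of $u$, and
$$\sum_{i:\,u_i\ne0}u_i\log m_i=(\mu_0,u)=(\mu,u).\tag{9}$$
For $i\in T$ we have $\bar m_i\ge m_i+tu_i>24u_i$.

*Step 1: a cutoff that barely moves the mean.* Let
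$$\varphi(x)=\min_{i\in T}\,\min\{1,\ (4x_i/\bar m_i-1)^+\},$$
with $\varphi=1$ if $T$ is empty. Then $\mathbb E\varphi(n)\ge1-p\ge1/2$.

In the representation (1), put $\Delta_j=\varphi(n-g_j)-\varphi(n)$. Reversing the sign of $g_j$ preserves the joint law, replaces $n$ by $n-g_j$, and replaces $\Delta_j$ by $-\Delta_j$. Hence, for every cell $l$,
$$\operatorname{Cov}(n_l,\varphi(n))=\mathbb E\big[(n_l-n_l')\varphi(n)\big]=\mathbb E\sum_jg_j(l)\varphi(n)=-\tfrac12\mathbb E\sum_jg_j(l)\Delta_j.$$
The absolute value of the last expression is at most $\frac\gamma2\mathbb E\sum_j|\Delta_j|=\gamma\,\mathbb E\sum_j\Delta_j^+$. By considering a cell that attains the minimum in $\varphi(n)$, we find
$$\Delta_j^+\le\sum_{i\in T}\frac4{\bar m_i}\,g_j^-(i)\,\mathbf 1\{n_i<\bar m_i/2\}.$$
Now $\sum_jg_j^-(i)\le n'_i$, and $n'$ is independent of $n$. Therefore $|\operatorname{Cov}(n_l,\varphi(n))|\le4\gamma p\le2\gamma$.

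Define a new expectation by $\mathbb E^*[\,\cdot\,]=\mathbb E[\varphi(n)\,\cdot\,]/\mathbb E\varphi(n)$. The covariance bound and Corollary 2.3 **i** give, for every cell $l$,
$$|\mathbb E^*n_l-\bar m_l|\le4\gamma,\qquad\mathbb E^*(n_l-\bar m_l)^2\le2\gamma\bar m_l.\tag{10}$$

*Step 2: an upper bound.* If $x\in S$ and $\varphi(x)>0$, then $x_i>\bar m_i/4>6u_i$ for all $i\in T$. Since $\ker A\subseteq\ker V$, it follows that $x-u\in S$. For such $x$, put
$$L(x)=\sum_{i:\,u_i\ne0}u_i\log\frac{x_i-u_i}{m_i}.$$
For either sign of $u_i$ we have $x_i!/(x_i-u_i)!\ge(x_i-u_i)^{u_i}$. With (9), this gives $e^{L(x)}\le P_\mu(x-u)/P_\mu(x)$, and so $\mathbb E^*e^{L(n)}\le1/(1-p)$. By Jensen's inequality and Corollary 2.3 **iv**,
$$\mathbb E^*L(n)\le-\log(1-p)\le2p\le8\gamma\sum_{i\in T}\frac1{\bar m_i}.\tag{11}$$

*Step 3: a lower bound.* If $u_i<0$, concavity and (10) give
$$\mathbb E^*\log(n_i-u_i)\le\log(\bar m_i+4\gamma+|u_i|)<\log m_i.$$
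So the $i$-th term of $\mathbb E^*L(n)$ is strictly positive.

If $i\in T$, write
$$\log\frac{n_i-u_i}{m_i}=\log\frac{\bar m_i}{m_i}+\log\frac{n_i}{\bar m_i}+\log\Big(1-\frac{u_i}{n_i}\Big).$$
We bound the three terms on the event $\varphi(n)>0$.

- The first is at least $1-m_i/\bar m_i\ge tu_i/\bar m_i$.
- For the second, use $\log(1+z)\ge z-2z^2$, valid for $z\ge-3/4$, with $z=n_i/\bar m_i-1$. By (10), the $\mathbb E^*$-mean of this term is at least $-8\gamma/\bar m_i$.
- The third is at least $-2u_i/n_i\ge-8u_i/\bar m_i$.

Since $u_i\ge1$, $\gamma\ge1$ and $t>24\gamma$, we obtain
$$u_i\,\mathbb E^*\log\frac{n_i-u_i}{m_i}\ge u_i\,\frac{(t-8)u_i-8\gamma}{\bar m_i}>\frac{8\gamma}{\bar m_i}.$$
Summing over the support of $u$, which is not empty, contradicts (11). ■

**Proof of Theorem 5.1.** By Theorem 4.1, applied to the given scheme and to the Poisson scheme, $\bar m_\xi$ and $m_\xi$ are continuous in $\xi$. So we may assume that $\xi\in\operatorname{ri}(\mathcal C_{\mathcal N})$. Then $Q_\xi=P_\mu$ for some $\mu$ in the model. Write $\bar m=\bar m_\xi$ and $\delta=\bar m-m_\xi\in\ker A$.

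The non-negative multiples of the vectors $v\in\ker A$ with $v\sqsubseteq\delta$ form a pointed polyhedral cone. Its dimension is at most $I-d$, and its extreme rays are spanned by circuits. By Carathéodory's theorem,
$$\delta=\sum_{r=1}^Nt_ru_r,\qquad N\le I-d,\quad t_r>0,\quad u_r\in\mathcal U,$$
with no cancellation in any coordinate. In particular $t_ru_r\sqsubseteq\delta$. It suffices to bound $\sum_rt_r$.

Let $T_r$ and $p_r$ be the set and the number attached to $u_r$ in Lemma 7.1. Call $r$ exceptional if $p_r>1/2$. By the lemma, $t_r\le24\gamma$ for every other $r$.

If $r$ is exceptional, the first bound in Corollary 2.3 **iv** gives $1<8\gamma\sum_{i\in T_r}1/\bar m_i$. For a cell with $\delta_i>0$ we have $\sum_{r:\,i\in T_r}t_r\le\delta_i\le\bar m_i$. Therefore
$$\sum_{r\text{ exceptional}}t_r\le8\gamma\sum_{i:\,\delta_i>0}\frac1{\bar m_i}\sum_{r:\,i\in T_r}t_r\le8\gamma I.$$
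It follows that $\sum_rt_r\le24\gamma(I-d)+8\gamma I\le32\gamma I$.

For the other bound, note that $|T_r|\le d+1$ and that $\bar m_i\ge t_r$ on $T_r$. If $r$ is exceptional, the second bound in Corollary 2.3 **iv** gives $1/2<(d+1)e^{-t_r/(8\gamma)}$. Hence every $r$ satisfies
$$t_r\le\max\{24\gamma,\ 8\gamma\log(2d+2)\}\le32\gamma\log(2d+2).$$
Summing over the at most $I-d$ values of $r$ completes the proof. ■

**Proof of Corollary 5.2.** If $V=0$, the left side vanishes. Otherwise, apply Theorem 5.1 with design matrix $V$, offset $\hat\mu$ and $\xi=c$. The only distribution in that model is $P_{\hat\mu}$, whose mean is $\bar m_{An}$. The circuits of $V$ are moves. So we obtain $y\ge0$ with
$$y^{g^+}=e^{(g,\hat\mu)}y^{g^-},\qquad\|y-\bar m_{An}\|_\infty\le32\gamma^2I.$$
Theorem 5.1 for $A$ gives $\|\bar m_{An}-\hat m\|_\infty\le32\gamma\kappa I$. Hence $\|y-\hat m\|_\infty\le D$.

On the support of $g$ we then have $y_i\ge\hat m_i/2>0$ and $|\log y_i-\log\hat m_i|\le2D/\hat m_i$. Since $(g,\hat\mu)=\sum_{i:\,g_i\ne0}g_i\log y_i$, the result follows. ■
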